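\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Sc}{\mathcal S}
\DeclareMathOperator{\gk}{gk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{A Note on the Cactus Bound for the Structural Controllability Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Zhang, Cheng, Luo and Xia. For a structured system with nonzero input matrix, structurally controllable or not, the theorem bounds the structural controllability index by means of a maximum cactus structure family, and determines the index when there is one input. The original proof imports the Hosoe--Poljak theorem on the generic dimension of the controllable subspace. Ours uses one determinant expansion and one count of poles, and yields Hosoe's dimension formula as a by-product. We also prove the same authors' minimum cost flow formula for their lower bound, without using gammoids.
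\end{abstract}

\section{Introduction}

Controllability tells us which states a system can reach, and the controllability index tells us how soon. Consider the system
\[
x(t+1)=\tilde Ax(t)+\tilde Bu(t),\qquad
\tilde A\in\mathbb R^{n\times n},\quad \tilde B\in\mathbb R^{n\times m}.
\]
The states reachable from the origin in $k$ steps form the column space of
$\C_k(\tilde A,\tilde B)=[\tilde B,\tilde A\tilde B,\dots,\tilde A^{k-1}\tilde B]$.
The index is the first $k$ at which this space stops growing. When only the zero pattern of the matrices is known, one studies its generic value, the structural controllability index (SCOI).

Cacti were introduced by Lin \cite{lin} to characterize structural controllability, and were related to the SCOI in \cite{pequito}. Zhang, Cheng, Luo and Xia \cite{zhang} showed that the formula proposed in \cite{pequito} is in general only an upper bound. Their main theorem extends this bound to structurally uncontrollable systems. Its proof splits the system into single-input subsystems. It then applies, to each subsystem and to the whole, the formula for the generic dimension of the controllable subspace, due to Hosoe \cite{hosoe} and quoted from Poljak \cite{poljak}. Nearly all of the difficulty lies in that formula.

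In this note, we prove the main theorem of \cite{zhang} from the definitions. There are two observations.
\begin{itemize}
\item Some state feedback makes the closed-loop matrix invertible on the controllable subspace. One term of a determinant then exhibits disjoint stems and cycles covering at least as many states as the dimension of that subspace.
\item If the eigenvalues of the $j$th cycle of a cactus structure are placed on the circle $|z|=j$, the transfer function has a pole for every essentially covered state. The corresponding number of \emph{initial} columns of the controllability matrix must then be independent.
\end{itemize}
No theorem of structured system theory is invoked, and the argument needs no linkings, matchings, linear programming or controllability test.

The ingredients have precedents. The splitting into single-input subsystems is kept from \cite{zhang}. The feedback step is an easy special case of pole assignment \cite{wonham}, and reading closed-loop characteristic polynomials from families of cycles is a standard device \cite{reinschke}. Separating the spectra of cycles is classical in the study of cacti, and is used for a related input design problem in \cite[Lemma 3]{han}. Our pole count is closest to that of Cowan et al.\ \cite[Proposition 2]{cowan}, who treat trees whose nodes all have generic dynamics of their own; see also \cite{sundaram}. Our contribution is to combine these ideas into a direct proof of the index bound. The point of comparison is the argument of \cite{zhang} together with the theorem it imports. We have not examined the original proofs in \cite{hosoe,poljak}, and do not exclude an overlap with them.

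\section{Preliminaries}

We follow the terminology of \cite{zhang}. Write $[n]=\{1,\dots,n\}$. Let $A$ and $B$ be structured matrices of sizes $n\times n$ and $n\times m$, so that each entry is a fixed zero or an independent parameter. A realization $(\tilde A,\tilde B)$ gives real values, possibly zero, to the parameters. The generic rank $\gk\C_k(A,B)$ is the largest rank of $\C_k(\tilde A,\tilde B)$ over all realizations.

\begin{definition}
The SCOI of $(A,B)$ is
\[
\mu(A,B)=\min\{k\in[n]:\gk\C_k(A,B)=\gk\C_{k+1}(A,B)\}.
\]
\end{definition}

The digraph $\G(A,B)$ has state nodes $x_1,\dots,x_n$ and input nodes $u_1,\dots,u_m$. It has an edge $(x_j,x_i)$ for each parameter $A_{ij}$ and an edge $(u_j,x_i)$ for each parameter $B_{ij}$. Thus a realization is a choice of edge weights, and no edge enters an input node. Paths and cycles are directed, self-loops count as cycles, and disjointness refers to nodes. A \emph{stem} is a path with distinct nodes from an input node to a state node.

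\begin{definition}[\cite{zhang}]
A \emph{cactus structure} is obtained from a stem by performing the following step zero or more times: choose a cycle disjoint from the current structure, and add it together with a path that leads to it from the structure and uses no edge of the structure. The state nodes of the stem and of the chosen cycles are \emph{essentially covered}. A \emph{cactus structure family} is a set of disjoint cactus structures. The largest number of state nodes essentially covered by a family in $\G(A,B)$ is written $|\G(A,B)|_{es}$, and a family attaining it is \emph{maximum}.
\end{definition}

A cactus structure has exactly one input node, from which all its nodes are reachable. We call it \emph{plain} if each connecting path has distinct nodes, meets the earlier structure only in its first node, and meets the new cycle only in its last node.

We assume $B\ne0$, as is implicit in \cite{zhang}. If $B=0$, there is no stem, all the ranks vanish and $\mu(A,B)=1$.

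\section{The upper bound revisited}

In this section, we prove the following result.

\begin{theorem}[{\cite[Theorem 1]{zhang}}]\label{main}
Let $(A,B)$ be a structured pair with $B\neq0$, structurally controllable or not. If $\G(A,B)$ has a maximum cactus structure family in which no member essentially covers more than $k$ state nodes, then $\mu(A,B)\le k$. If $m=1$, then $\mu(A,B)=|\G(A,B)|_{es}$.
\end{theorem}

The proof uses three lemmas. The first assembles stems and cycles into cactus structures, and the other two are the observations of the introduction.

\begin{lemma}\label{attach}
Let $P$ be a set of disjoint stems and cycles in $\G(A,B)$, each cycle being reachable from an input node. Then some family of plain cactus structures essentially covers all state nodes of $P$.
\end{lemma}

\begin{proof}
Start with the family of stems of $P$. While untreated cycles of $P$ remain, take a shortest path from the set of input nodes and nodes of the family to the union of the untreated cycles. Its interior avoids both sets. Let $Z$ be the cycle it reaches. If the path starts in a member of the family, add the path and $Z$ to that member. Otherwise it starts at an unused input node. In that case, continue it around $Z$ until all nodes of $Z$ have been visited once, and add this stem as a new member. In both cases the members remain plain, and remain disjoint from one another and from the untreated cycles.
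\end{proof}

\begin{lemma}\label{upper}
For every realization and every $k\ge1$, we have $\rank\C_k(\tilde A,\tilde B)\le|\G(A,B)|_{es}$.
\end{lemma}

\begin{proof}
Deleting the state nodes that cannot be reached from an input only removes zero rows from $\C_k(\tilde A,\tilde B)$, so assume that there are none. Let $R=\sum_{j\ge0}\im(\tilde A^j\tilde B)$ and $r=\dim R$. It suffices to show $r\le|\G(A,B)|_{es}$.

Choose a basis $v_1,\dots,v_r$ of $R$ such that $v_{q+1},\dots,v_r$ span $R\cap\ker\tilde A$. Then $\tilde Av_1,\dots,\tilde Av_q$ form a basis of $\tilde AR$. Since $R=\tilde AR+\im\tilde B$, suitable vectors $\tilde Bw_{q+1},\dots,\tilde Bw_r$ complete them to a second basis of $R$. Choose $F\in\mathbb R^{m\times n}$ with $Fv_i=0$ for $i\le q$ and $Fv_i=w_i$ for $i>q$. Then $\tilde A+\tilde BF$ maps the first basis to the second, so it has at least $r$ nonzero eigenvalues, counted with multiplicity. Hence
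\[
\det\begin{bmatrix}I_n-z\tilde A&-z\tilde B\\-F&I_m\end{bmatrix}
=\det\bigl(I_n-z(\tilde A+\tilde BF)\bigr)
\]
has degree at least $r$ in $z$.

Some permutation therefore contributes a term of degree at least $r$ to the determinant on the left. Discard its fixed points whose diagonal entry is constant. Its other cycles give disjoint cycles of $\G(A,B)$ enlarged by the feedback edges $(x_j,u_i)$ with $F_{ij}\ne0$. They cover at least $r$ state nodes, because $z$ occurs only in the state rows, and only to the first power. Removing the feedback edges breaks the cycles through input nodes into stems and loses no state node. Now apply Lemma~\ref{attach}.
\end{proof}

\begin{lemma}\label{lower}
Suppose that the digraph of a single-input pair $(A,b)$ contains a cactus structure essentially covering $h$ state nodes. Then $\tilde b,\tilde A\tilde b,\dots,\tilde A^{h-1}\tilde b$ are linearly independent for some realization.
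\end{lemma}

\begin{proof}
As there is only one input, Lemma~\ref{attach} gives a single plain cactus structure $\Sc$ essentially covering at least $h$ state nodes. Let its stem have $\ell_0$ state nodes and its cycles have lengths $\ell_1,\dots,\ell_q$. Let $v_j$ be the node at which the $j$th cycle is entered by its connecting path. Give weight $j^{\ell_j}$ to the edge of that cycle ending at $v_j$, weight $1$ to all remaining edges of $\Sc$, and weight $0$ to all edges outside $\Sc$.

Put $\xi(z)=(zI-\tilde A)^{-1}\tilde b$, and set $\xi_u=1$ at the input node $u$. For a state node $v$, the value $z\xi_v$ is the weighted sum of the values at its predecessors. A state node $v\notin\{v_1,\dots,v_q\}$ of $\Sc$ has just one predecessor $w$ in $\Sc$, so
\begin{equation}\label{one}
\xi_v=\xi_w/z.
\end{equation}
If $w$ precedes $v_j$ on its connecting path, then applying \eqref{one} around the $j$th cycle gives $z\xi_{v_j}=\xi_w+j^{\ell_j}z^{1-\ell_j}\xi_{v_j}$, that is,
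\begin{equation}\label{two}
\xi_{v_j}=\frac{z^{\ell_j-1}}{z^{\ell_j}-j^{\ell_j}}\,\xi_w .
\end{equation}
By induction along the construction of $\Sc$, the value at each of its nodes is a power of $z$ divided by a polynomial. Thus no nonzero pole cancels in \eqref{two}, and $\xi_{v_j}$ has $\ell_j$ distinct poles on the circle $|z|=j$. At the end of the stem, \eqref{one} gives the value $z^{-\ell_0}$.

Suppose that $p(\tilde A)\tilde b=0$ for a nonzero polynomial $p$. Then
\[
p(z)\xi(z)=(zI-\tilde A)^{-1}\bigl(p(z)I-p(\tilde A)\bigr)\tilde b
\]
is a polynomial vector, since $zI-\tilde A$ divides $p(z)I-p(\tilde A)$. So $p$ vanishes to order at least $\ell_0$ at the origin, and at $\ell_j$ points of the circle $|z|=j$ for each $j\in[q]$. Therefore $\deg p\ge\ell_0+\dots+\ell_q\ge h$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let the members $\Sc_i$ of the family essentially cover $h_i$ state nodes, and put $h=\sum_ih_i=|\G(A,B)|_{es}$. We may take $k=\max_ih_i$, which lies in $[n]$. Regard each $\Sc_i$ as a single-input system, weight it by Lemma~\ref{lower}, and give all other edges weight zero. Let $\tilde b_i$ be the column of $\tilde B$ belonging to the input node of $\Sc_i$. For each $i$, the vectors $\tilde A^j\tilde b_i$ with $0\le j<h_i$ are independent and supported on $\Sc_i$. Together they are therefore $h$ independent columns of $\C_k(\tilde A,\tilde B)$. By Lemma~\ref{upper},
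\[
h\le\gk\C_k(A,B)\le\gk\C_{k+1}(A,B)\le h,
\]
so $\mu(A,B)\le k$. If $m=1$, a maximum family has one member and $k=h$. The same columns show that $\gk\C_j(A,B)=j$ for all $j\le h$, so $\mu(A,B)=h$.
\end{proof}

\begin{example}
Take the stem $u\to x_1\to x_2\to x_3$, the path $x_1\to x_4\to x_5$, and a self-loop at $x_5$. This cactus structure essentially covers every state node except $x_4$. It is maximum, since $x_1$ is the only predecessor of both $x_2$ and $x_4$. With unit weights, $\xi_{x_3}=1/z^3$ and $\xi_{x_5}=1/(z^2(z-1))$. Hence $p(\tilde A)\tilde b=0$ forces $z^3(z-1)$ to divide $p$, in agreement with $\mu(A,b)=4$.
\end{example}

The construction of independent columns did not use maximality. Keeping the columns with $j<k$ gives the following statement, whose last part is Hosoe's formula \cite{hosoe}.

\begin{corollary}
If the members of a cactus structure family essentially cover $h_1,h_2,\dots$ state nodes, then for every $k\ge1$,
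\[
\sum_i\min\{k,h_i\}\le\gk\C_k(A,B)\le|\G(A,B)|_{es}.
\]
In particular, $\gk\C_n(A,B)=|\G(A,B)|_{es}$.
\end{corollary}

\section{The flow formula for the lower bound}

In this section, which is independent of the previous one, we shorten the proof of the other theorem of \cite{zhang}.

The dynamic graph $\D_l$ has a copy $x_i^k$ or $u_j^k$ of each node of $\G(A,B)$ in every layer $k\in[l]$. Its edges are $(x_j^{k+1},x_i^k)$ for $A_{ij}\ne0$ and $k<l$, and $(u_j^k,x_i^k)$ for $B_{ij}\ne0$ and $k\le l$. Let $d(\D_l)$ be the largest number of disjoint paths from input copies to state copies in layer $1$, and put
\[
\mu_{\rm low}=\min\{k\in[n]:d(\D_k)=d(\D_n)\}.
\]
The interest of this number is the inequality $\mu_{\rm low}\le\mu(A,B)$, which \cite{zhang} derives separately using \cite{poljak}. We neither use nor reprove that inequality.

To form the network $\mathcal F(A,B)$, split each node $v$ of $\D_n$ into an edge $(v^{\rm in},v^{\rm out})$ and replace each edge $(v,w)$ by $(v^{\rm out},w^{\rm in})$. Join a source $s$ to $v^{\rm in}$ for every input copy $v$, and join $v^{\rm out}$ to a sink $t$ for every state copy $v$ in layer $1$. All capacities are $1$. The split edge of an input copy in layer $k$ costs $k$, and all other edges cost $0$. For a nonzero flow $f$, let $\gamma(f)$ be the highest layer in which $f$ uses an input copy.

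\begin{theorem}[{cf.\ \cite[Theorem 2]{zhang}}]\label{flow}
Let $B\ne0$, and let $f^*$ be an integral maximum flow of minimum cost in $\mathcal F(A,B)$. Then $\mu_{\rm low}=\gamma(f^*)$. Moreover, $\mu_{\rm low}$ can be computed in time $O(n^3(n+m))$.
\end{theorem}

For $m=O(n)$, which is implicit in the $\tilde O(n^5)$ estimate of \cite{zhang}, this time is $O(n^4)$. The proof replaces gammoids by the usual negative cycle argument for flows \cite{ahuja}.

\begin{proof}[\textbf{Proof of Theorem \ref{flow}}]
Layers never increase along a path. Integral flows using input copies only from the first $k$ layers thus correspond to the sets of disjoint paths that define $d(\D_k)$. So $\mu_{\rm low}$ is the least value of $\gamma$ on integral maximum flows.

Suppose that such a flow $f$ has $\gamma(f)<\gamma(f^*)$. Take the edges used only by $f$, together with the reverses of those used only by $f^*$. In this digraph every node has equal in-degree and out-degree, so every edge lies on a cycle. Choose a cycle entering $s$ from an input copy in layer $\gamma(f^*)$. It leaves $s$ towards an input copy in some layer $k\le\gamma(f)$. It contains the split edges of these two input copies and of no others, since for an input copy $v$ the only neighbours of $v^{\rm in}$ are $s$ and $v^{\rm out}$. Rerouting $f^*$ along the cycle preserves its value and changes its cost by $k-\gamma(f^*)<0$, a contradiction.

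To compute $\mu_{\rm low}$, start with the zero flow and with all source edges closed. For $k=1,\dots,n$, open the source edges of layer $k$ and augment the current flow until no augmenting path remains. A flow without an augmenting path is maximum \cite{ahuja}, so its value is then $d(\D_k)$. In total there are at most $n$ successful and $n$ unsuccessful searches, each in a network of size $O(n^2(n+m))$.
\end{proof}

\section{Conclusions}

We have derived the cactus bound of \cite{zhang}, including its exactness for one input, from a closed-loop determinant and an explicit choice of weights. Hosoe's formula, on which the original proof depends, follows from the same argument. Transposition gives the corresponding statements for the structural observability index. The exact characterization of the SCOI for several inputs is not addressed here.

\begin{thebibliography}{99}

\bibitem{lin}
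C.-T. Lin, Structural controllability, \emph{IEEE Trans. Automat. Control} 19 (1974) 201--208.

\bibitem{pequito}
S. Pequito, V. M. Preciado, A.-L. Barab\'asi, G. J. Pappas, Trade-offs between driving nodes and time-to-control in complex networks, \emph{Sci. Rep.} 7 (2017) 39978.

\bibitem{zhang}
Y. Zhang, R. Cheng, Z. Luo, Y. Xia, A note on structural controllability and observability indices, arXiv:2502.13368 (2025).

\bibitem{hosoe}
S. Hosoe, Determination of generic dimensions of controllable subspaces and its application, \emph{IEEE Trans. Automat. Control} 25 (1980) 1192--1196.

\bibitem{poljak}
S. Poljak, On the generic dimension of controllable subspaces, \emph{IEEE Trans. Automat. Control} 35 (1990) 367--369.

\bibitem{wonham}
W. M. Wonham, On pole assignment in multi-input controllable linear systems, \emph{IEEE Trans. Automat. Control} 12 (1967) 660--665.

\bibitem{reinschke}
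K. J. Reinschke, \emph{Multivariable Control: A Graph-Theoretic Approach}, Springer, 1988.

\bibitem{han}
Y. Han, R. Cheng, Y. Zhang, Minimum input design with a prescribed structural controllability index, arXiv:2612.34159 (2026).

\bibitem{cowan}
N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, C. T. Bergstrom, Nodal dynamics, not degree distributions, determine the structural controllability of complex networks, \emph{PLoS ONE} 7 (2012) e38398; arXiv:1106.2573.

\bibitem{sundaram}
S. Sundaram, C. N. Hadjicostis, Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems, \emph{IEEE Trans. Automat. Control} 58 (2013) 60--73.

\bibitem{ahuja}
R. K. Ahuja, T. L. Magnanti, J. B. Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}, Prentice Hall, 1993.

\end{thebibliography}
\end{document}
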